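# Stable non-dominating adaptation and connectedness of interpolation sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when non-dominating adaptation has to be unstable. We consider the scalar error model of certainty-equivalence control. Its nonlinearity is continuous on compact sets, has identifiable parameters, and is driven by an arbitrary piecewise continuous signal. An adaptation law may have unlimited memory and may use the derivative of the error, but its estimate must move continuously inside the parameter set. We require uniform Lyapunov stability, convergence of the estimate without excitation, and reduction of the error to the level of the disturbance. Such a law exists if and only if every set of parameters fitting finitely many values of the nonlinearity is connected. The criterion excludes all non-monotone parametrizations by a scalar in an interval. It admits, on suitable parameter sets, the three-parameter Stribeck friction model, which no smooth change of parameters makes generalized linear.

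**Keywords:** adaptive systems, nonlinear parametrization, non-dominating control, Lyapunov stability, monotone paths

## 1 Introduction

When unknown parameters enter a plant nonlinearly, stability is usually obtained from an extra control term that dominates or damps the uncertainty (Loh et al., 1999; Lin and Qian, 2002). Tyukin and van Leeuwen (2004) showed how to do without this term. Their estimate travels along a fixed recurrent curve in the parameter set and stops when the residual enters a dead zone. The price is that a small change of the parameter can start a tour of the whole curve.

They argued that this price is unavoidable, and called stable non-dominating adaptation ill-posed in general. Their argument inspects two particular forms of the adaptation law. It leaves open whether a law with more memory could do better, and it does not say which parametrizations cause the difficulty.

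Later work gives sufficient conditions. Stable laws are known for functions that are monotone in a linear form of the parameters (Tyukin et al., 2007), including mirror descent versions (Boffi and Slotine, 2021). Other designs require a monotone mapping, possibly after a change of parameters (Liu et al., 2010; Ortega et al., 2019). One can also leave the parameter set for a linear space of models (Boffi et al., 2022). Search methods need much less structure, but give up stability (Pomet, 1992; Tyukin et al., 2013). Ho et al. (2021) select parameters consistent with the data and bound their motion by that of the consistent set, which is a different requirement from stability about the true parameter. We know of no necessary and sufficient condition that applies to laws with arbitrary memory.

This paper gives one, for continuous identifiable parametrizations on compact sets. The laws considered keep a continuous estimate inside the parameter set, may use the derivative of the error, and must work for all piecewise continuous signals. Uniformly stable, convergent, non-dominating adaptation turns out to be possible exactly when all interpolation sets of the parametrization are connected.

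The geometric condition itself comes from approximation theory. It is a non-strict form of the betweenness property of Dunham (1969), studied as monotone path-connectedness by Berens and Hetzelt (1984), Brown (1987) and Alimov (2014). We claim no novelty for Lemma 1 below, which belongs to that theory. The contribution is the equivalence of this condition with stable adaptation.

We write $r_+=\max(r,0)$, and $\operatorname{osc}_A u=\sup_A u-\inf_A u$. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(r)\to0$ as $r\to0$. The empty set counts as connected.

Section 2 states the problem, Section 3 contains the results and examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

Certainty-equivalence control with goal function $\psi$ leads to the error model

$$\dot\psi=f(x,\theta)-f(x,\hat\theta)-k\psi+\upsilon(t),\qquad |\upsilon(t)|\le\Delta .\tag{1}$$

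The gain $k>0$ is given and may be arbitrarily small. The bound $\Delta\ge0$ is known. The designer chooses only the estimate $\hat\theta(t)$.

**Assumption 1.** The sets $X$ and $\Omega$ are nonempty compact subsets of Euclidean spaces. The function $f:X\times\Omega\to\mathbb R$ is continuous, and $f(\cdot,p)\ne f(\cdot,q)$ for $p\ne q$.

Then

$$\rho(p,q)=\max_{x\in X}|f(x,p)-f(x,q)|$$

is a metric inducing the usual topology of $\Omega$. All distances, diameters and closed balls $B(p,r)\subset\Omega$ refer to it.

Put $y=f(x,\theta)+\upsilon$, and define the residual

$$e=y-f(x,\hat\theta)=\dot\psi+k\psi .$$

An *input* is a piecewise continuous pair $(x(t),y(t))\in X\times\mathbb R$, $t\ge0$. Thus $x$ is treated as a measured signal whose dynamics the law cannot rely on. A parameter $\theta$ *explains* the input on an interval if $|y-f(x,\theta)|\le\Delta$ there.

An *adaptation law* assigns to every initial pair $(\psi(0),\hat\theta(0))$ and every input a continuous function $\hat\theta:\mathbb R_+\to\Omega$. The value $\hat\theta(t)$ may depend on the input on $[0,t)$ in any way.

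**Definition 1.** Let $\varepsilon\ge0$. A law is *$\varepsilon$-non-dominating* if, whenever some parameter explains the whole input, $\hat\theta(t)$ has a limit and

$$\limsup_{t\to\infty}|\psi(t)|\le\Delta/k+\varepsilon .$$

The limit need not be the true parameter. We require it to exist because a perpetually switching estimate could imitate a dominating relay.

The distance to the goal set is measured by

$$D_\theta(t)=\rho(\hat\theta(t),\theta)+(|\psi(t)|-\Delta/k)_+ .$$

**Definition 2.** A law is *stable with modulus $\omega$* if

$$D_\theta(t_1)\le\omega(D_\theta(t_0))$$

whenever $\theta$ explains the input on $[t_0,t_1)$.

Nothing is assumed about the input before $t_0$. So this is Lyapunov stability of the goal set, uniformly over the internal states that the law can reach. In particular, a small change of the parameter after convergence must cause a small transient. For $\Delta=0$, any design with a continuous positive definite Lyapunov function of $\psi$, $\hat\theta$ and $\theta$ has this property.

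A dead zone can make a search stable in a trivial way, with a modulus that deteriorates as $\varepsilon\to0$. Our question is therefore the following. *For which $f$ and $\Omega$ can a non-dominating law be made arbitrarily accurate without losing its stability?*

## 3 Main Results

An *interpolation set* is a set

$$\{\theta\in\Omega:\ f(x_i,\theta)=y_i,\ i=1,\dots,m\},\qquad m\ge0 .$$

A continuous path in $\Omega$ is *monotone* if, for every $x\in X$, the function $f(x,\cdot)$ is nondecreasing or nonincreasing along it.

**Theorem 1.** *Let Assumption 1 hold, and fix $k>0$ and $\Delta\ge0$. The following statements are equivalent.*

1. *There is a stable $0$-non-dominating law.*
2. *There is a modulus $\omega$ such that, for every $\varepsilon>0$, some $\varepsilon$-non-dominating law is stable with modulus $\omega$.*
3. *Every interpolation set is connected.*
4. *Any two points of $\Omega$ are joined by a monotone path.*

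If $\Omega$ is convex and $f=f_m(x,\phi(x)^T\theta)$ with $f_m$ monotone in its second argument, then segments are monotone paths. Statement 4 is what remains of this classical assumption when segments are replaced by curves. It does not involve $k$ or $\Delta$.

The stable law is again a dead-zone search, but its curve is built from the data. Time is divided into steps $[t_n,t_{n+1})$. At time $t_n$ the law chooses an arc $\lambda_n:[0,1]\to\Omega$ of diameter at most $h$, starting at $p_n=\hat\theta(t_n)$, and sets

$$\hat\theta(t)=\lambda_n(z(t)),\qquad \dot z=\gamma\,\bigl(|y-f(x,p_n)|-\Delta-2h\bigr)_+,\qquad z(t_n)=0 .\tag{2}$$

The step is *completed* when $z$ reaches $1$.

**Theorem 2.** *Let Assumption 1 and statement 4 of Theorem 1 hold. There are positive numbers $h_\ell\le2^{-\ell}$ and $\gamma_\ell$, $\ell\ge1$, and a modulus $\omega_0$, depending only on $f$, $X$ and $\Omega$, such that for every $\Delta\ge0$ the arcs in (2) can be chosen causally with the following properties.*

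1. *Let $h=h_\ell$ be fixed and let $\gamma>0$ be any constant. If some parameter explains the whole input, then finitely many steps occur, $\hat\theta$ converges, and $(|e|-\Delta-3h_\ell)_+\in L_1$.*
2. *Let $h=h_\ell$ and $\gamma=\gamma_\ell$ on $[\ell-1,\ell)$, with steps also ended at integer times. If some parameter explains the whole input, then $\hat\theta$ converges and $(|e|-\Delta)_+\in L_1$.*
3. *In both cases, $\rho(\hat\theta(t_1),\theta)\le\omega_0(\rho(\hat\theta(t_0),\theta))$ whenever $\theta$ explains the input on $[t_0,t_1)$.*

Only the exact law in part 2 needs a growing adaptation gain.

To choose the arcs, the law keeps track of its *trail*. This is the set of parameters near which the estimate has passed and which the data have not contradicted since. Stability amounts to keeping the trail small. One procedure cuts the trail in half, and another moves it toward a target. Alternating them controls one scale, and a hierarchy of such controllers handles all scales.

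The proof that connectedness is necessary uses inputs with jumps. Under additional hypotheses, the obstruction persists for arbitrarily slow inputs. Let $[p,q]$ be the set of $w\in\Omega$ such that $f(x,w)$ lies between $f(x,p)$ and $f(x,q)$ for every $x$.

**Theorem 3.** *Let Assumption 1 hold, let $X$ be convex, and let $f$ be Lipschitz in $x$. Suppose that $0<\rho(p,q)<2\Delta$, that $p$ is an isolated point of $[p,q]$, and that there are points $p'$ arbitrarily close to $p$ with $p\notin[p',q]$. Then statement 2 of Theorem 1 fails even if estimates may be piecewise continuous and Definitions 1 and 2 are imposed only for inputs with a prescribed Lipschitz constant $\nu>0$.*

**Example 1.** If $\Omega$ is an interval, statement 4 says that each $f(x,\cdot)$ is monotone. For every other parametrization on an interval, no redesign of the search of Tyukin and van Leeuwen can make it stable uniformly in the accuracy.

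Consider the tuning curve $f=\exp(-(x-\theta)^2)$ on nondegenerate intervals $\Omega\subset X$. Taking $x=(p+q)/2$ shows that $[p,q]=\{p,q\}$. Taking $x=q$ shows that $p\notin[p',q]$ for $p'$ strictly between $p$ and $q$. Since $p$ and $q$ can be arbitrarily close, Theorem 3 applies for every $\Delta>0$.

**Example 2.** Consider the Stribeck model

$$f(x,\theta)=\theta_1+\theta_2e^{-\theta_3x},\qquad \theta\in\Pi=\mathbb R\times(0,\infty)^2,$$

where the squared velocity $x$ ranges over a compact interval. In $\Pi$, a nonempty interpolation set with one node is a graph over $(\theta_2,\theta_3)$, and one with two nodes is a graph over $\theta_3$. With three or more nodes it is a point, because a nontrivial combination of three exponentials has at most two zeros. So all these sets are connected.

The values of $f$ at three fixed nodes therefore map $\Pi$ homeomorphically onto an open subset of $\mathbb R^3$. Let $\Omega$ be the preimage of any compact box in this subset. The first step of the proof of Lemma 1 does not use compactness, and shows that the interpolation sets of $\Omega$ are connected. Hence a stable non-dominating law exists.

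No smooth local change of parameters gives this model a smooth representation $f_m(x,\phi(x)^T\vartheta)$. If it did, the curve $f(x_1,\theta)=y_1$, $f(x_2,\theta)=y_2$ would be a straight line in $\vartheta$. The slopes $s_i=\partial_xf(x_i,\theta)$ would be affine along it, and so affinely dependent. But for $x_1<x_2$,

$$s_2-s_1=(y_1-y_2)\theta_3,\qquad s_1=-\frac{(y_1-y_2)\theta_3}{1-e^{-\theta_3(x_2-x_1)}},$$

and these functions of $\theta_3$ satisfy no affine relation. The model has no finite linear overparametrization either, since the exponentials are linearly independent.

## 4 Conclusion

In the setting of Section 2, non-dominating adaptation has to be unstable precisely when some finite set of data splits the consistent parameters into separate pieces. Memory cannot repair such a split. If no split occurs, a search along a curve tuned on-line is both stable and convergent.

The construction is an existence proof. Its constants are very large, and it uses $\dot\psi$ and operations on sets. The negative results concern laws that must work for all signals and keep their estimate in $\Omega$. They do not exclude stable adaptation for a particular exciting trajectory, or with a larger class of models. Efficient stable laws for models such as Example 2 remain to be found.

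## 5 Appendix

A *coordinate* is a function $u=\pm f(x,\cdot)-c$ with $x\in X$ and $c\in\mathbb R$. Coordinates are $1$-Lipschitz. For nonempty $A\subset\Omega$ and $\sigma\ge0$, put

$$[A]_\sigma=\{p\in\Omega:\ u(p)\le\sup\nolimits_Au+\sigma\ \text{ for every coordinate }u\}.$$

This closed set contains the $\sigma$-neighborhood of $A$, and $[[A]_\sigma]_\tau\subset[A]_{\sigma+\tau}$. A monotone path between points of $A$ lies in $[A]_0$. Also $[p,q]=[\{p,q\}]_0$.

### Proof of Theorem 1

**Lemma 1.** *Statements 3 and 4 are equivalent.*

*Proof.* A monotone path between two points of an interpolation set stays in that set. So 4 implies 3.

Assume 3. Every set defined by finitely many conditions $u=0$ or $u\le0$ on coordinates is connected, by induction on the number of inequalities. Indeed, suppose that $C$ and $C\cap\{u=0\}$ are connected. The sets $C\cap\{u\le0\}$ and $C\cap\{u\ge0\}$ are closed in $C$ and have connected union and intersection. Hence both are connected.

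Let $\{x_j\}$ be dense in $X$. The set $[p,q]$ is a decreasing intersection of compact sets of this kind, so it is connected. In particular it contains a third point if $p\ne q$. The metric

$$\rho_1(p,q)=\sum_j2^{-j}|f(x_j,p)-f(x_j,q)|$$

induces the topology of $\Omega$, and $\rho_1(p,w)+\rho_1(w,q)=\rho_1(p,q)$ exactly when $w\in[p,q]$.

Menger (1928) proved that if any two distinct points of a complete metric space have a third point metrically between them, then any two points are joined by an isometric segment. Such a segment for $\rho_1$ is a monotone path. ∎

Statement 1 clearly implies statement 2.

*Statement 4 implies statement 1.* Take the law in part 2 of Theorem 2. Since $\dot\psi=-k\psi+e$ and $(|e|-\Delta)_+\in L_1$, we have $\limsup|\psi|\le\Delta/k$. While $\theta$ explains the input, $|e|\le\Delta+\rho(\hat\theta,\theta)$. Part 3 of Theorem 2 therefore gives stability with $\omega(r)=r+(1+1/k)\,\omega_0(r)$.

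*Statement 2 implies statement 3.* Suppose that an interpolation set $Z$, with nodes $x_1,\dots,x_m$, is the union of two nonempty compact sets $Z_1,Z_2$ at distance $g>0$. Fix $q\in Z_2$, and choose $\delta\in(0,g/2)$ with $\omega(\delta)<g/2$.

By compactness there is $\varepsilon\in(0,\delta/4)$, with $k\varepsilon<g/2$, such that

$$|f(x_i,p)-f(x_i,q)|\le k\varepsilon\ \text{ for all } i\quad\Longrightarrow\quad\rho(p,Z)<\delta/4 .\tag{3}$$

Take an $\varepsilon$-non-dominating law with modulus $\omega$. Start it at $\psi=0$, $\hat\theta\in Z_1$, and put $V=\min_{w\in Z_1}D_w$.

A *probe* of a countable set $E\subset X$ is a piecewise constant input taking the values $(x,f(x,q)\pm\Delta)$, $x\in E$, each on arbitrarily long intervals. Append a probe to any finite stretch of input explained by $q$. By Definition 1, $\hat\theta$ tends to some $p$. At the ends of long and late intervals, $k\psi$ approaches $f(x,q)-f(x,p)\pm\Delta$. Using both signs gives

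$$|f(x,p)-f(x,q)|\le k\varepsilon,\qquad x\in E .\tag{4}$$

We alternate two phases. By causality, a phase can be stopped without changing what has already happened.

In the first phase, starting with $V<\delta/2$, we probe a dense subset of $X$. By (4), the limit of $\hat\theta$ would be within $g/2$ of $q$. If $m=0$, this contradicts continuity of $\hat\theta$, since $\Omega=Z_1\cup Z_2$. Otherwise we stop at the first time when $V=\delta$.

In the second phase we probe $\{x_1,\dots,x_m\}$. Every point of $Z_1$ explains this probe, so stability gives $V\le\omega(\delta)<g/2$ throughout. By (3) and (4), the limit of $\hat\theta$ would be within $\delta/4$ of $Z$, and hence of $Z_1$. So eventually $V<\delta/2$. We stop at such a time, after at least one time unit.

The resulting input is explained by $q$, and $V$ oscillates forever by at least $\delta/2$. But

$$V=\rho(\hat\theta,Z_1)+(|\psi|-\Delta/k)_+ ,$$

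where the first term converges and the second has upper limit at most $\varepsilon<\delta/4$. This is a contradiction. ∎

### Proof of Theorem 2

Let $K(m,n)$ be the closed set of parameters that explain the input on $[t_m,t_n)$, with $K(n,n)=\Omega$. It contains every monotone path between two of its points. The phrase "at step $n$" means at time $t_n$.

An *order* is a nonempty set $T\subset\Omega$, issued at some step $m$ and in force until it is replaced. It is *refuted* at step $n$ if $T\cap K(m,n)=\emptyset$. Several orders may be issued at one step, and then the last remains in force.

A stream of orders is *admissible* if every order is replaced no later than the step at which it is refuted. It is *followed with precision $\eta$* if always $\rho(p_n,p_{n+1})\le\eta$, and if

$$p_n\in[\{p_m\}\cup T]_\eta$$

from the step $m$ at which $T$ is issued up to and including the step at which it is replaced.

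In Lemmas 2 and 3 the orders are assumed to be followed with precision $\eta$. Define the *trail* from step $s$ by

$$A^s(n)=\bigcup_{j=s}^n\bigl(B(p_j,\eta)\cap K(j,n)\bigr).$$

It is compact and contains $B(p_n,\eta)$. For $s\le m\le n$,

$$A^s(n)=\bigl(A^s(m)\cap K(m,n)\bigr)\cup A^m(n).\tag{5}$$

While an order $T$ issued at step $m$ is in force,

$$A^m(n)\subset[\{p_m\}\cup T]_{2\eta}.\tag{6}$$

Each procedure below issues an admissible stream. It either ends or waits forever on its last order.

**Lemma 2 (halving).** *Let $A=A^s(m)$ and let $u$ be a coordinate. There is a procedure, starting at step $m$ and issuing at most two orders, which keeps $A^s(n)\subset[A]_{4\eta}$. If it ends at step $n$, then*

$$\operatorname{osc}_{A^s(n)}u\le\tfrac12\operatorname{osc}_Au+7\eta .$$

*Proof.* Change the sign and constant of $u$ so that $\max_Au=-\min_Au$ and $u(p_m)\ge0$. Issue $A\cap\{u\le0\}$. Wait for the first step $m'\ge m$ at which this order is refuted or $u(p_{m'})\le0$. Up to that step, $u(p_n)\ge-\eta$. If the order is refuted, then $u\ge-2\eta$ on the trail by (5), and we stop.

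Otherwise let $A'=A^s(m')\subset[A]_{2\eta}$, and issue

$$T'=[A']_0\cap\{u=0\}.$$

This set is nonempty. It contains $p_m$ if $m'=m$, and otherwise it meets a monotone path from $p_{m'-1}\in A'$ to $p_{m'}$.

Stop at the step $n$ at which $T'$ is refuted. Then $u$ has one sign on $A'\cap K(m',n)$, since a monotone path between points of opposite signs would meet $T'\cap K(m',n)$. By (6), $|u|\le3\eta$ on $A^{m'}(n)$. So the trail lies in $\{u\ge-3\eta\}$ or in $\{u\le3\eta\}$.

Throughout, (5) and (6) keep the trail in $[A]_{4\eta}$. The bound on the oscillation follows. ∎

The recursion in the next lemma resembles finite pivoting for oriented matroids (Bland, 1977).

**Lemma 3 (advancing).** *Let $A=A^s(m)$, let $I$ be a set of $r$ coordinates, and let $T\ne\emptyset$. Suppose that $u\le0$ on $T$ and $u\ge-b$ on $A$ for all $u\in I$, where $b\ge0$. There is a procedure, starting at step $m$ and issuing at most $C_r$ orders, with $C_r$ depending only on $r$. When $j$ orders have been issued,*

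$$A^s(n)\subset[A\cup T]_{2j\eta},\qquad u\ge-b-2j\eta\ \text{ on }A^s(n)\ \text{ for all }u\in I .\tag{7}$$

*The procedure can end in two ways. It fails if $T\cap K(m,n)=\emptyset$. It succeeds by naming $u\in I$ with $u\le2j\eta$ on $A^s(n)$.*

*Proof.* We use induction on $r$. Issue $T$. Wait for the first step $m'\ge m$ at which $T$ is refuted or $a(p_{m'})\le0$ for some $a\in I$. For $m<n\le m'$ and $u\in I$, we have $u(p_{n-1})>0$, and so $u(p_n)\ge-\eta$. With (5) and (6), this gives (7) for $j=1$. If $T$ is refuted, report failure. For $r=0$ this is the only ending, so $C_0=1$.

Otherwise put $A'=A^s(m')$, and call $Y(n)=A^{m'}(n)$ the young trail. Besides (7), we maintain a marked coordinate $a\in I$ satisfying

$$a\le2j\eta\quad\text{on }Y(n).\tag{8}$$

This holds at step $m'$. For $u\in I$ and $J\subset I\setminus\{u\}$, let $T(J,u)$ be the set of points of $[A'\cup T]_0$ at which

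$$v\le0\ \text{ for }v\in J\cup\{u\},\qquad v\ge-b-2\eta\ \text{ for }v\in I\setminus J .$$

There are $r2^{r-1}$ such sets. The procedure now runs in rounds.

Let a round start at step $n$. If $T\cap K(m,n)=\emptyset$, report failure. If $A'\cap K(m',n)=\emptyset$, then $A^s(n)=Y(n)$, and we report success with $a$.

Otherwise join a point of $A'\cap K(m',n)$ to a point of $T\cap K(m',n)$ by a monotone path. This path lies in $K(m',n)\cap[A'\cup T]_0$. Sort $I$ by the first moment at which each coordinate is nonpositive along the path, breaking ties arbitrarily. Let $J(u)$ be the set of predecessors of $u$.

At the moment belonging to $u$, the coordinates in $J(u)\cup\{u\}$ are nonpositive, by monotonicity. Those outside $J(u)$ are nonnegative unless this is the initial moment, when they are at least $-b-2\eta$. Therefore

$$T(J(u),u)\cap K(m',n)\ne\emptyset\qquad\text{for every }u\in I .\tag{9}$$

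Now apply the induction hypothesis to the young trail, with coordinates $J(a)$, target $T(J(a),a)$, and $b+2j\eta$ in place of $b$. Both the young trail and this target have three properties:

- they lie in $[A\cup T]_{2j\eta}$;
- they satisfy $a\le2j\eta$;
- they satisfy $v\ge-b-2j\eta$ for $v\in I\setminus J(a)$.

The inclusion in (7) for the inner procedure preserves these properties, with $j$ counting all orders issued so far. Its inequalities give the remaining lower bounds, for $v\in J(a)$. The set $A'$ already satisfies (7). By (5), both (7) and (8) are maintained.

If the inner procedure succeeds with $u\in J(a)$, mark $u$ in place of $a$. Then (8) holds again, and we repeat the call using the same sorting. The mark moves to an earlier coordinate each time, so a round contains at most $r$ calls.

The round ends when an inner procedure fails. One of the sets in (9) is then disjoint from $K(m',\cdot)$ at this and all later steps. Thus at most $r2^{r-1}$ rounds issue orders, and we may take $C_r=1+r^22^{r-1}C_{r-1}$. ∎

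**Lemma 4 (one scale).** *For every $R>0$ there are $\eta\in(0,R]$, an integer $M$, and a causal rule, called a governor, that can be started at any step. It converts an admissible stream of incoming orders into an admissible stream of outgoing orders. As long as the outgoing stream is followed with precision $\eta$, the following hold.*

- *(a) The incoming stream is followed with precision $R$.*
- *(b) At most $M$ outgoing orders are issued while one incoming order is in force.*
- *(c) While one outgoing order is in force, the points $p_n$ stay in a set of diameter at most $R$.*
- *(d) If the governor has started by step $m$, $\rho(p_m,\theta)\le\eta$, and $\theta\in K(m,n)$, then $\rho(p_n,\theta)\le R$.*

*Proof.* Put $L=R/6$. By uniform continuity there are functions $f_i=f(x_i,\cdot)$, $i=1,\dots,N$, such that

$$\rho(p,q)\le\max_i|f_i(p)-f_i(q)|+L .$$

Cover $\Omega$ by $P$ sets of diameter at most $L$. Their intersections with an incoming order are its *pieces*. Set

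$$Q=P\bigl(\lceil2N\operatorname{diam}\Omega/L\rceil+1\bigr),\qquad c=C_N+4N,\qquad\sigma=2c\eta ,$$

and choose $\eta$ so that $\sigma\le\min\{L/10,\ L/(4N),\ L/Q\}$.

The governor uses the trail from its starting step and works in cycles. At the start of each cycle, the trail $A$ satisfies

$$\operatorname{osc}_Af_i\le L\quad\text{for all }i .\tag{10}$$

Initially this holds because $A$ is a ball of radius $\eta$.

Let the current incoming order have been issued at step $m$. Select its first piece $S$ that still meets $K(m,n)$. One exists by admissibility. Form a set $I$ of coordinates by including

$$u_i=f_i-\min_Af_i+L\quad\text{or}\quad u_i=\max_Af_i+L-f_i$$

whenever that function is nonpositive on $S$. Each included coordinate satisfies $L\le u_i\le2L$ on $A$.

The cycle has two parts.

1. Run Lemma 3 with $I$, target $S$ and $b=0$. Interrupt it if the incoming order is replaced.
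2. Run Lemma 2 twice for each $f_i$, without interruption.

A cycle issues at most $c$ orders.

*Size of the trail.* Throughout the cycle the trail lies in $[A\cup S]_\sigma$, and $u_i\ge-\sigma$ on it for $u_i\in I$. For these indices, $u_i$ takes values in $[-\sigma,2L+\sigma]$ on the trail. For the other indices, $\operatorname{osc}_{A\cup S}f_i\le3L$.

Thus all trails of the cycle lie in one set on which every $f_i$ has oscillation at most $3L+2\sigma$. That set has diameter at most $5L$. This proves (c). It also proves (d), because the trail at step $n$ contains both $\theta$ and $p_n$.

Each halving raises any oscillation by at most $8\eta$. At the end of the cycle, every oscillation is therefore at most

$$(3L+2\sigma)/4+16N\eta\le3L/4+5\sigma/2\le L .$$

So (10) is restored.

*Progress.* Consider

$$\Psi=\sum_i\operatorname{osc}_{A\cup S}f_i\in[0,N\operatorname{diam}\Omega].$$

In one cycle each term grows by at most $2\sigma$. If part 1 succeeds with $u_i$, then the supremum of $u_i$ over the trail and $S$ falls from at least $L$ to at most $\sigma$. The corresponding term then falls by at least $L-2\sigma$, and $\Psi$ falls by at least $L-2N\sigma\ge L/2$. If part 1 fails, $S$ is not selected again for this incoming order.

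Hence at most $Q$ cycles start while one incoming order is in force. Counting also the cycle already in progress gives (b), with $M=(Q+1)c$.

*Precision.* Let an incoming order $T$ arrive at step $m$. Until the cycle in progress ends, the trail stays within $5L$ of $p_m$. Each of the at most $Q$ later cycles uses a piece $S\subset T$ and adds at most $\sigma$. The trail therefore stays in

$$[\{p_m\}\cup T]_{5L+Q\sigma}\subset[\{p_m\}\cup T]_R .$$

This proves (a). ∎

*The search.* We next describe how (2) follows an order $T$ issued at step $m$. Let $P(h)$ be the largest size of a subset of $\Omega$ whose points are pairwise at distance at least $h$. Choose a maximal such subset of $T$. Starting from $p_m$, visit its points successively along monotone paths. The resulting curve lies in $[\{p_m\}\cup T]_0$.

Cut each path at successive points at distance $h$. By monotonicity the arcs have diameter at most $h$, and the cut points on one path are pairwise at distance at least $h$. After appending one constant arc, we have at most $P(h)^2+1$ arcs. Use them in turn in (2), until the order is replaced.

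If the step starting at $p_n$ is completed, then $|y-f(x,p_n)|>\Delta+2h$ at some time during it. Hence

$$B(p_n,2h)\cap K(n,n+1)=\emptyset .$$

This is the familiar elimination argument of finitely convergent algorithms (Yakubovich, 1966). The balls of radius $h$ about the chosen points cover $T$. So $T$ is refuted after at most $P(h)^2+1$ completed steps.

*The hierarchy.* Put $R_1=1$. Let $G_\ell$ be the governor for $R_\ell$, with constants $\eta_\ell$ and $M_\ell$, and set

$$h_\ell=R_{\ell+1}=\eta_\ell/2 .$$

The governor $G_1$ receives the order $\Omega$, reissued whenever it is refuted. Each governor passes its orders to the next, and the last active governor passes them to the search. At every step, orders are updated from the top down.

For part 1 of the theorem, $G_1,\dots,G_\ell$ are active from time $0$. For part 2, they are the active governors on $[\ell-1,\ell)$. At time $\ell$, the governor $G_{\ell+1}$ starts, with the current order of $G_\ell$ as its first incoming order.

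By induction on steps, applying (a) from the bottom up, the orders of each $G_j$ are followed with precision $\eta_j$. Starting a new governor does not disturb this. If the current order $T$ was issued at step $m$, then the search has so far kept the estimate in $[\{p_m\}\cup T]_0$, and afterwards (a) applies with $R_{\ell+1}\le\eta_\ell$.

By (b), finitely many orders are issued at each step. Since $\dot z$ is locally bounded, finitely many steps occur in finite time. The law is therefore well defined.

*Stability.* Let $\theta$ explain the input on $[t_0,t_1)$, where $t_0$ and $t_1$ now denote arbitrary times. We claim that

$$\rho(\hat\theta(t_0),\theta)\le h_j\quad\Longrightarrow\quad\rho(\hat\theta(t_1),\theta)\le2R_j .\tag{11}$$

As long as $G_j$ is not active, the current $h$ is at least $h_j$, and $\rho(p_n,\theta)\le2h$. Then $\dot z=0$ and the estimate does not move. So we may assume that $G_j$ is active at time $t_0$.

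In that case all arcs have diameter at most $h_j$. Until the end of the current step, $\rho(\hat\theta,\theta)\le2h_j=\eta_j$. By (d), the later points $p_n$ up to time $t_1$ are within $R_j$ of $\theta$. This gives (11). Since $R_j\to0$, it defines a modulus $\omega_0$ common to all these laws, and proves part 3.

*Convergence.* Suppose that some parameter explains the whole input. Then $\Omega$ is never refuted, and $G_\ell$ issues at most $M_1\cdots M_\ell$ orders in total. While it is the last active governor, at most

$$F_\ell=M_1\cdots M_\ell\,\bigl(P(h_\ell)^2+1\bigr)$$

steps are completed. Also $|e|\le|y-f(x,p_n)|+h_\ell$ during each of its steps, so

$$(|e|-\Delta-3h_\ell)_+\le\dot z/\gamma .\tag{12}$$

In part 1, the integral of $\dot z$ over all steps is at most $F_\ell+1$. On the last step $z$ is monotone and bounded, so $\hat\theta$ converges. Together with (12), this proves part 1.

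In part 2, take $\gamma_\ell=(F_\ell+1)/h_\ell$. Then (12) gives

$$\int_{\ell-1}^{\ell}(|e|-\Delta)_+\,dt\le4h_\ell ,$$

and these bounds are summable. Each $G_\ell$ has a last order, so by (c) the points $p_n$ eventually stay in a set of diameter at most $R_\ell$. The diameters of the arcs tend to zero. Hence $\hat\theta$ converges. ∎

### Proof of Theorem 3

Fix a modulus $\omega$, and choose $g>0$ with $[p,q]\cap B(p,g)=\{p\}$. Choose $p'$ as in the statement, with $a=\rho(p,p')$ so small that

$$a\le\Delta-\rho(p,q)/2,\qquad\omega\bigl(a+\omega(2a)\bigr)\le g .$$

Put $3\beta=\rho(p,[p',q])\in(0,a]$. By compactness there is $\varepsilon\in(0,\beta)$ such that

$$[\{p,q\}]_{k\varepsilon}\cap B(p,g)\subset B(p,\beta/2),\qquad[\{p',q\}]_{k\varepsilon}\cap B(p,2\beta)=\emptyset .\tag{13}$$

Suppose that an $\varepsilon$-non-dominating law with modulus $\omega$ exists for the restricted inputs. Start it at $\psi=0$, $\hat\theta=p$.

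For $w\in\{p,p'\}$, let

$$E_w=\{(x,y):\ |y-f(x,w)|\le\Delta,\ |y-f(x,q)|\le\Delta\}.$$

Both sets contain the graph of the Lipschitz function $\frac12(f(\cdot,p)+f(\cdot,q))$, and their sections at fixed $x$ are intervals. Hence there is a $\nu$-Lipschitz input in $E_w$ that starts at any given point of this graph, rests for arbitrarily long times at each point of a countable dense subset of $E_w$, and returns to the graph between rests. Call it a *$w$-probe*. Both $w$ and $q$ explain it.

As in the proof of (4), the limit $p_\infty$ of the estimate under a $w$-probe satisfies $|y-f(x,p_\infty)|\le\Delta+k\varepsilon$ on $E_w$. Applying this at the endpoints of the sections gives

$$p_\infty\in[\{w,q\}]_{k\varepsilon}.$$

From a time with $D_p<2\beta$, apply a $p'$-probe. Initially $D_{p'}\le2a$, so $D_{p'}\le\omega(2a)$ throughout. By (13), eventually $\rho(\hat\theta,p)>2\beta$.

At a later return to the graph, switch to a $p$-probe. Initially $D_p\le a+\omega(2a)$, so $D_p\le g$ throughout. By (13), eventually $\rho(\hat\theta,p)<\beta$ and $D_p<2\beta$.

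Repeat this forever, letting each probe last at least one time unit. The resulting input is $\nu$-Lipschitz and is explained by $q$, but $\hat\theta$ has no limit. This contradicts Definition 1. ∎
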